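# The Limits of Exact Semi-Markov Decomposition for Two-Replica Vehicular Clouds: A Characterization and State Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract—** Abdisarabshali et al. analyze an application that is split into $n$ groups, each replicated on two vehicles. They use a decomposed semi-Markov process (D-SMP) with $(n+1)(n+2)/2$ working states, proposed for general sojourn and recruitment times. We determine how far such a decomposition can be taken if it must reproduce the law of the process exactly. Let $n\ge2$, and let the sojourn time have a density that is positive on an interval starting at zero and vanishes beyond it. We prove that the number of active recruiters has an exact finite semi-Markov model if and only if sojourn times are exponential and recruitment times are matrix-exponential with hazard rate bounded away from zero on every half-line $[\varepsilon,\infty)$, $\varepsilon>0$. This class is strictly larger than the phase-type class. A recruitment law of degree $d$ requires at least $\binom{n+d-1}{d}+\binom{n+d-2}{d-1}$ states. If the model also records the order of the completing recruiter, as D-SMP does, then recruitment must be phase-type and at least $1+\sum_{i=0}^{n-1}(i+2)d^i$ states are needed. Both bounds are attained when the law has a representation with $d$ phases. In particular, D-SMP is exact only when both laws are exponential. Otherwise every exact refinement of it has more than $n2^n$ states.

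**Index Terms—** Vehicular cloud, semi-Markov process, decomposition, matrix-exponential distribution, phase-type distribution, lower bounds.

## I. Introduction

A vehicular cloud (VC) runs computations on vehicles that may leave at any time. In the `RP-VC`$_n$ scheme of [1], each of $n$ groups of dependent sub-tasks is placed on two vehicles. When one leaves, the other becomes a *recruiter* and looks for a replacement. The application fails if a recruiter leaves first.

To analyze reliability, [1] splits the state "$i$ recruiters are active" into *H-states*. These record the last event and, after a completed recruitment, the order of the recruiter that completed. The Decomposition Theorem of [1] gives the algebraic form of the residual times in each H-state. The H-states are then treated as a semi-Markov process, D-SMP, for general distributions.

### A. Motivations and Challenges

Two difficulties arise in deciding whether this model, or a larger one, can be exact.

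- **(C1)** *Overlapping recruitments.* An event leaves the other recruitments partly finished, and their ages range over a continuum.
- **(C2)** *Freedom of the model.* A semi-Markov model may have arbitrary holding times and states with no physical meaning. A lower bound must cover all such models.

This leads to two questions.

- **(Q1)** For which distributions does an exact finite decomposition exist?
- **(Q2)** How many states does it need, with and without the order of recruiters?

The natural guess for (Q1) is "the phase-type distributions." The guess is right when the order is recorded and wrong when it is not.

### B. Related Work

*1) Reliability of VCs:* Semi-Markov models of one replicated job appear in [2], [3], where a single recruiter is active at a time. Concurrent recruiters are introduced in [1]. Its results for exponential times are unaffected by ours.

*2) Phase-type and matrix-exponential models:* With phase-type clocks, one obtains a finite Markov chain by listing the phase of each clock or by counting the clocks in each phase [4], [5]. Our matching upper bounds are these constructions, observed at event times. What we add is their optimality among all semi-Markov models.

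Matrix-exponential clocks admit finite linear representations with signed entries [6], [7], whose minimization is studied in [8]. These are not finite probabilistic models in general. O'Cinneide characterized the phase-type laws using invariant polytopes [9], [10], and [11] gives a constructive proof. We borrow from this line of work the removal of an exponential stage from a density that vanishes at zero.

*3) Finite realizations:* Rank bounds and polyhedral-cone criteria for functions of Markov chains are due to Gilbert, Dharmadhikari and Heller [12]–[14]. Lemmas 1 and 2 adapt their ideas. Replacing a strictly contracted set by a polytope is familiar from stability theory [15]. The question of when a superposition of renewal processes is again renewal, a one-state relative of (Q1), is treated in [16], [17]. To our knowledge, (Q1) has not been answered before, even for the Erlang loss system.

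### C. Outline and Summary of Contributions

All results assume $n\ge2$ and Assumption 1 below. They concern the exact law of the process, not approximation or the cost of computing its mean time to failure.

- We express conditional laws of residual times as symmetric tensors and construct finitely generated invariant cones for them (Sec. III).
- We answer (Q1). For $n=2$ we give an explicit 13-state model of a system that no finite Markov chain reproduces (Sec. IV-A).
- We prove state lower bounds that are attained when the number of phases equals the degree (Secs. IV-B and IV-C).
- We carry the results over to loss systems and repairable systems (Sec. IV-D).

## II. System Model and Preliminaries

### A. VC Model

Sojourn times are independent copies of $Z$, measured from time $0$. Recruitment durations are independent copies of $U$, independent of the sojourn times. Write $\Phi(t)=\Pr[Z>t]$ and $\bar G(t)=\Pr[U>t]$.

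As in [1], replacements come from an inexhaustible pool of vehicles present since time $0$. Thus, given the past, the vehicles in use at time $t$ have independent residual sojourn times with survival function $\Phi(t+\cdot)/\Phi(t)$.

**Assumption 1.** For some $\omega\in(0,\infty]$, $Z$ has a density that is positive on $(0,\omega)$ and zero elsewhere. The law of $U$ on $(0,\infty)$ is arbitrary.

The *level* is the number of recruiters, initially $0$. A *departure* from a group with two vehicles raises it by one. A *completion* of a recruitment lowers it by one. If a recruiter leaves, the system enters the absorbing state $\mathsf F$.

The H-states of [1] are:

- the initial state $S_{0,0}$;
- $S_{i,0}$ for $1\le i\le n$, entered by a departure;
- $S_{i,j}$ for $0\le i<n$ and $1\le j\le i+1$, entered when the $j$th oldest of $i+1$ recruiters completes.

The *level trace* lists the successive levels and the times between events. The *ordered trace* lists H-states in place of levels.

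### B. Exact Decompositions and Problem Statement

**Definition 1 (Exact Decomposition).** A *finite semi-Markov model* consists of a finite set $E$ of labeled states, an initial distribution and a kernel. For each $e\in E$, the kernel gives an arbitrary joint law of the holding time and the next state in $E\cup\{\mathsf F\}$. The model is an *exact decomposition* if its sequence of labels and holding times has the law of the level trace. It is an *exact refinement of D-SMP* if this sequence has the law of the ordered trace.

Transitions that preserve the label add no power, since we may observe the model only when its label changes.

**Problem 1.** Determine the least size $|E|$ of an exact decomposition, denoted $\kappa_n$, and of an exact refinement of D-SMP, denoted $\kappa_n^{\rm ord}$. The value is $\infty$ if none exists.

**Lemma 1 (Mixture).** *Let $Q_e$ be the law of the future trace of a finite semi-Markov model from state $e$. For any initial distribution and any $m$, the conditional law of the future trace given the first $m$ events is almost surely a convex combination of those $Q_e$ for which $e$ has the current label.*

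*Proof.* Condition also on the current state, and then average over it. ∎

### C. Classes of Recruitment Laws

An *exponential polynomial* is a finite sum of terms $ct^je^{zt}$ with $c,z\in\mathbb C$. A law is *matrix-exponential* (ME) if it has a density $g$ of this form. Put

$$(T_tv)(r)=v(t+r),\qquad V=\operatorname{span}\{T_tg:t\ge0\},\qquad d=\dim V.$$

The *degree* $d$ is the number of poles of the Laplace transform of $g$, counted with multiplicity.

A law is *phase-type* (PH) with $m$ phases if it is the absorption time of a Markov chain with $m$ transient states. By [9], an ME law is PH if and only if $g>0$ on $(0,\infty)$ and its transform has a unique pole of maximal real part.

**Definition 2 (Admissible Law).** A law is *admissible* if it is ME and

$$\inf_{t\ge\varepsilon}\,g(t)/\bar G(t)>0\qquad\text{for every }\varepsilon>0.$$

## III. Modeling Residual Times by Symmetric Tensors

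### A. Clock Systems

**Definition 3 (Clock System).** A clock system has finitely many modes. In mode $\sigma$, $i(\sigma)\le n$ clocks run, and none run initially. Clock durations are independent with ME density $g$. When a clock expires, the system moves to a prescribed mode with one clock fewer.

Mode $\sigma$ also has finitely many exponential transitions of total rate $c_\sigma$, where $c_\sigma>0$ if $i(\sigma)=0$. Each leads to $\mathsf F$ or to another mode and starts at most one clock. The exponential transitions form an acyclic graph.

If $Z$ is exponential, `RP-VC`$_n$ with ME recruitment is a clock system whose modes are the levels.

For $v_1,\dots,v_i\in V$, define the symmetric product

$$(v_1\cdots v_i)(r_1,\dots,r_i)=\sum_{\pi}\prod_{\nu=1}^i v_\nu(r_{\pi(\nu)}),$$

where $\pi$ runs over all permutations. These products span $\operatorname{Sym}^iV$, with $\operatorname{Sym}^0V=\mathbb R$. The *mass* of $x\in\operatorname{Sym}^iV$ is its integral over $0<r_1<\dots<r_i$. Let $T_t$ shift all variables, and put $Dx=x(0,\cdot)$. Then

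$$D(v_1\cdots v_i)=\sum_\nu v_\nu(0)\prod_{\mu\ne\nu}v_\mu .\tag{1}$$

Suppose that the sorted residual times have density $x$ on entry to mode $\sigma$. Consider the joint density of the next event at time $t$ and the new sorted residual times. It is

$$q\,e^{-c_\sigma t}\,T_tx,\qquad q\,e^{-c_\sigma t}\,g\cdot T_tx,\qquad e^{-c_\sigma t}\,DT_tx\tag{2}$$

for, respectively, a transition of rate $q$ that starts no clock, one that starts a clock, and an expiry. A failure transition of rate $q$ has density $qe^{-c_\sigma t}\operatorname{mass}(T_tx)$.

Composing the maps (2) along a history, starting from $1$, gives its *posterior*. The mass of the posterior is the density of that history.

### B. Finitely Generated Invariant Cones

**Lemma 2 (Cone Criterion).** *Let $X_\sigma\subset\operatorname{Sym}^{i(\sigma)}V$ be finite sets, with $X_\sigma=\{1\}$ if $i(\sigma)=0$. Suppose that for every transition $\sigma\to\sigma'$ and every $t\ge0$, the corresponding map in (2) sends $X_\sigma$ into $\operatorname{cone}X_{\sigma'}$. Then the trace of modes has an exact semi-Markov model with at most $\sum_\sigma|X_\sigma|$ states.*

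*Proof.* See Appendix A. ∎

**Proposition 1 (Finite Cones).** *If $g$ is admissible and $g(0)>0$, then such sets exist for every clock system.*

*Proof.* See Appendix B. ∎

The idea is that the trace does not reveal which clock expired, so (1) always contains a term in which the oldest one did. After $n$ expiries, the posterior therefore contains a positive term built only from newly started clocks. This term absorbs the errors made in replacing sets of posteriors by polytopes.

## IV. The Limits of Decomposition

### A. Existence

**Theorem 1 (Characterization).** *Let $n\ge2$ and let Assumption 1 hold. Then $\kappa_n<\infty$ if and only if $Z$ is exponential and $U$ is admissible.*

*Proof.* See Appendix C. ∎

Thus no exact finite decomposition exists for constant, uniform, lognormal or shifted exponential recruitment. Nor does one exist for the positive ME density proportional to $e^{-t}(1-\cos t)+e^{-2t}$, whose hazard rate tends to zero along $2\pi\mathbb N$.

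On the other hand, the densities

$$g_\rho(t)\propto e^{-t}(1+\rho\cos t),\qquad 0<\rho<1,$$

are admissible. They are not PH, since their poles are $-1$ and $-1\pm\mathrm i$.

**Proposition 2 (Beyond Phase Type).** *Let $n=2$, let $Z$ be exponential, and let $U$ have density $g_\rho$.*

1. *No labeled finite continuous-time Markov chain reproduces the level trace.*
2. *If $\rho=1/9$, then $\kappa_2\le13$.*
3. *For every $\rho\in(0,1)$, $\kappa_2\ge\log_2(\pi/\arccos\rho)$.*

*Proof.* See Appendix D. ∎

Letting $\rho\to1$ shows that the size in Theorem 1 cannot be bounded in terms of $n$ and $d$ alone.

### B. Number of States

**Theorem 2 (State Lower Bound).** *Let $n\ge2$, let $Z$ be exponential, and let $U$ be ME of degree $d$. Then*

$$\kappa_n\ge\binom{n+d-1}{d}+\binom{n+d-2}{d-1},$$

*with equality if $U$ is PH with $d$ phases.*

*Proof.* See Appendix E. ∎

Equality covers all Erlang, hypoexponential and hyperexponential laws.

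### C. The Cost of Recording the Order of Recruiters

**Theorem 3 (Refinements of D-SMP).** *Let $n\ge2$ and let Assumption 1 hold. Then $\kappa_n^{\rm ord}<\infty$ if and only if $Z$ is exponential and $U$ is PH. In that case, if $U$ has degree $d$,*

$$\kappa_n^{\rm ord}\ge1+\sum_{i=0}^{n-1}(i+2)\,d^{\,i},\tag{3}$$

*with equality if $U$ is PH with $d$ phases.*

*Proof.* See Appendix F. ∎

For $d=1$, the right side of (3) is $(n+1)(n+2)/2$, the number of H-states. For $d=2$ it is $n2^n+1$. This gives the following.

**Corollary 1.** *Let $n\ge2$ and let Assumption 1 hold. The H-states form a time-homogeneous semi-Markov process if and only if $Z$ and $U$ are both exponential. In every other case, $\kappa_n^{\rm ord}>n2^n$.*

For example, take $n=10$, exponential sojourn times and Erlang-2 recruitment. D-SMP has 66 working states, and its smallest exact refinement has 10,241. The smallest exact decomposition that ignores the order has 65.

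### D. Generalizability

Replace the vehicles by arbitrary constant rates. At level $i<n$, a clock starts at rate $u_i>0$. At level $i\le n$, failure occurs at rate $f_i\ge0$.

For $n\ge2$, Theorems 1–3 hold for this system, started empty, with the conditions on $Z$ deleted. Steps 1 and 3 of the necessity proof in Appendix C are then not needed, and the factor involving $\Phi$ in Step 2 becomes an exponential. Nothing else changes. This covers the Erlang loss system $M/G/n/n$, the Engset system, and systems of identical exponential components with independent general repairs.

## V. Conclusion and Future Work

For $n\ge2$ and under Assumption 1, an exact finite decomposition requires exponential sojourn times. It then exists precisely for admissible recruitment laws. Recording the order of recruiters shrinks this class to the PH laws and costs exponentially many states unless recruitment is exponential. The construction in Proposition 1 uses compactness and gives no explicit size. The growth of $\kappa_n$ remains open for admissible laws that have no representation with $d$ phases.

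## Appendix A: Proof of Lemma 2

For $x\in X_\sigma$ and $0\le r_1\le\dots\le r_i$,

$$x(r_1,\dots,r_i)=DT_{r_i-r_{i-1}}\cdots DT_{r_1}x\in\operatorname{cone}\{1\}.$$

Hence $x\ge0$. Discard zero elements and scale the others to mass one.

The states are the pairs $(\sigma,x)$ with $x\in X_\sigma$. For each transition $\sigma\to\sigma'$, write the image of $x$ in (2) as

$$\sum_{x'\in X_{\sigma'}}k_{xx'}(t)\,x',\qquad k_{xx'}(t)\ge0.$$

Choosing the coefficient vector of least Euclidean norm makes it measurable in $t$. Use $k_{xx'}(t)\,dt$ as the kernel, together with the failure densities given after (2). Its total mass is the probability that a next event occurs from $x$, which is one.

For a given history, let $\alpha_x$ be the model's joint density of that history and the current state $x$. By induction and linearity, $\sum_x\alpha_xx$ is the posterior of the history. Taking masses, the model and the system assign the same density to every history. The same holds for histories ending in failure, by linearity of the failure density. ∎

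## Appendix B: Proof of Proposition 1

### Step 1: Splitting the shift

Let $-\theta<0$ be the largest real part of an exponent of $g$. The generator of $T_t$ on $V$ is differentiation. Let $N$ be its nilpotent part on the generalized eigenspaces with real part $-\theta$, and let $N=0$ on the others. Then

$$T_t=e^{-\theta t}R_t\,e^{tN},\tag{4}$$

where $(R_t)_{t\ge0}$ is a bounded semigroup commuting with $N$. Its closure $\mathcal R$ is a compact commutative semigroup.

Let $k$ be the largest integer with $N^k\ne0$. Put $V_l=\ker N^{l+1}$, so that $V_0\subset\dots\subset V_k=V$.

The functions $q_j(t)=(R_tN^jg)(0)$ are bounded, and

$$e^{\theta t}g(t)=\sum_{j=0}^k t^jq_j(t)/j!.$$

As $t\to\infty$, $q_k=q+o(1)$ for a trigonometric polynomial $q$ with arbitrary real frequencies. It is nonzero because the shifts of $g$ span $V$.

We claim that $\inf q>0$. Almost periodicity gives $\inf q=\liminf_{t\to\infty}q(t)$, so $g\ge0$ implies $q\ge0$. Hence $q$ has positive mean. Its integral over any window differs from the window length times the mean by a bounded amount. Therefore

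$$\bar q(t)=\int_0^\infty e^{-\theta s}q(t+s)\,ds$$

has positive infimum. Since $g/\bar G=(q+o(1))/(\bar q+o(1))$, admissibility proves the claim. In particular,

$$g(t)\ge c\,t^ke^{-\theta t}\quad\text{for some $c>0$ and all large }t.\tag{5}$$

So far we have not used $g(0)>0$.

By (4),

$$(R_tN^jT_Ag)(0)=e^{-\theta A}\sum_{p=0}^{k-j}\frac{A^p}{p!}\,q_{j+p}(t+A).$$

The last term dominates for large $A$. Fix $A$ so that this expression has a positive lower bound over $t\ge0$ and $0\le j\le k$.

### Step 2: Cones for one clock

Define

$$\mathcal P_l=\{v\in V_l:(RN^jv)(0)>0\text{ for all }R\in\mathcal R,\ 0\le j\le l\},$$

$$\mathcal O_l=\{v\in V_l:v>0\text{ on }[0,A],\ T_Av\in\mathcal P_l\}.$$

Both are open in $V_l$ by compactness, and $g\in\mathcal O_k$.

For $j\le l$ we have $RN^j\mathcal P_l\subset\mathcal P_{l-j}$, and (4) gives $T_t\mathcal P_l\subset\mathcal P_l$. It follows that the elements of $\mathcal P_l$ and $\mathcal O_l$ are positive on $[0,\infty)$, that $\mathcal P_l\subset\mathcal O_l$, and that $T_t\mathcal O_l\subset\mathcal O_l$.

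The *basic maps* are:

- $T_t$ with $0\le t\le A$, which has index $0$;
- $L_{R,j}=RN^jT_A$ with $R\in\mathcal R$ and $0\le j\le k$, which has index $j$.

If $j\le l$, a basic map of index $j$ sends $V_l$ into $V_{l-j}$ and $\mathcal O_l$ into $\mathcal O_{l-j}$. If $j>l$, it annihilates $V_l$.

By acyclicity, there is an $M$ such that any $M$ consecutive transitions between modes contain at least $n$ expiries. Let $\Gamma_l$ be the set of images of $g$ under compositions of at most $M$ basic maps with total index $k-l$. It is a compact subset of $\mathcal O_l$. Choose a compact neighborhood $B_l\subset\mathcal O_l$ of $\Gamma_l$ in $V_l$, and put

$$B_l'=\{T_tv:v\in B_l,\ 0\le t\le A\}\ \cup\ \{L_{R,j}v:0\le j\le k-l,\ v\in B_{l+j},\ R\in\mathcal R\}.$$

Then $B_l'$ is compact and $B_l\subset B'_l\subset\mathcal O_l$. Let $\mathcal C=\operatorname{cone}\bigcup_lB_l'$.

The cone $\mathcal C$ is invariant under all basic maps. To see this, let $\mathcal C'$ be the cone generated by the elements of the second kind. It is invariant under $\mathcal R$ and $N$, and hence under every $T_t$. For $v\in B_l$, the element $T_uv$ is of the first kind if $u\le A$, and equals $T_{u-A}L_{I,0}v\in\mathcal C'$ if $u\ge A$. Thus $T_t\mathcal C\subset\mathcal C$ and $T_A\mathcal C\subset\mathcal C'$, which gives $L_{R,j}\mathcal C\subset\mathcal C'$.

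### Step 3: Maps for several clocks

A *type* is a sequence $\ell=(l_1\le\dots\le l_i)$ in $\{0,\dots,k\}$. Put $|\ell|=\sum_\nu l_\nu$ and

$$V_\ell=V_{l_1}\otimes\dots\otimes V_{l_i},\qquad\mathcal D_\ell=V_\ell\cap\operatorname{cone}\{v_1\otimes\dots\otimes v_i:v_\nu\in\mathcal C\}.$$

For $i=0$ these are $\mathbb R$ and $[0,\infty)$. Define the linear map $\Pi$ by $\Pi(v_1\otimes\dots\otimes v_i)=v_1\cdots v_i$.

We define four kinds of linear maps on $V_\ell$. Each is a sum of terms, one of which is called *principal*.

- **Short wait.** This is $T_t^{\otimes i}$ with $t\le A$. It has one term, and its target type is $\ell$.
- **Long wait.** For $R\in\mathcal R$ and a target type $\ell'\le\ell$ (coordinatewise), this is
$$W_{R,\ell'}=\sum_{\mathbf j}\frac{1}{j_1!\cdots j_i!}\;\pi_{\mathbf j}\circ\bigotimes_{\nu}L_{R,j_\nu}.$$
The sum is over $0\le\mathbf j\le\ell$ such that $\ell-\mathbf j$ is a rearrangement of $\ell'$. The permutation $\pi_{\mathbf j}$ of the factors sorts $\ell-\mathbf j$. The principal term has $\mathbf j=\ell-\ell'$, and for it we take $\pi_{\mathbf j}$ to be the identity.
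- **Start.** This is $x\mapsto x\otimes g$. It has one term, and its target type is $(\ell,k)$.
- **Expiry.** This is $\sum_\nu D_\nu$, where $D_\nu$ evaluates factor $\nu$ at zero. Its target type is $(l_2,\dots,l_i)$, and its principal term is $D_1$. Each $D_\nu$ maps into the target space because $\ell$ is sorted and the $V_l$ are nested.

Under $\Pi$, short waits, starts and expiries become $T_t$, multiplication by $g$, and $D$. For $t>A$, expanding (4) in each factor gives

$$T_t\Pi x=e^{-i\theta(t-A)}\sum_{\ell'\le\ell}(t-A)^{|\ell|-|\ell'|}\;\Pi\,W_{R_{t-A},\ell'}\,x.\tag{6}$$

Here we use that the sorted rearrangement of $\ell-\mathbf j$ is at most $\ell$.

Step 2 gives two properties.

- **(a)** Every term maps $\mathcal D_\ell$ into the cone $\mathcal D$ of its target type.
- **(b)** A principal term maps a product with factors in $\mathcal O_{l_1},\dots,\mathcal O_{l_i}$ to a strictly positive multiple of such a product of the target type. It preserves the order of the factors, appends new ones at the end, and removes only the first.

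### Step 4: A finite forest of compact sets

Take one root for each pair $(\sigma,\ell)$ in which $\ell$ has length $i(\sigma)$. A node is *terminal* if its path from the root contains $n$ expiries. A nonterminal node has one child for each choice of:

1. a short wait, or a long wait with a specified target type; and
2. a transition from its mode other than failure.

The child has the resulting mode and type. The edge carries the compact family of maps "wait, then start, expire or do nothing," according to the transition. The forest has depth at most $M$, so it is finite.

At a root $u$ of type $\ell$, let $Y_u$ be the convex hull of the products $v_1\otimes\dots\otimes v_i$ with $v_\nu\in B'_{l_\nu}$. The empty product is $1$. At a child $u'$ of any node $u$, let $Y_{u'}$ be the convex hull of the images of $Y_u$ under the maps of that edge. All these sets are compact and convex.

Follow a root product along a path and expand the composition into terms. By (a), every term lies in the cone $\mathcal D$ of the final type. By (b), the composition of the principal terms is a positive multiple of a product $w_1\otimes\dots\otimes w_i$. In particular, $Y_u\subset(0,\infty)$ at nodes without clocks.

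Now let $u$ be terminal, of type $\ell$. The principal terms have removed the first factor $n$ times, so no root factor remains. Hence $w_\nu\in\Gamma_{l_\nu}$, which lies in the interior of $B_{l_\nu}$.

This makes $w_1\otimes\dots\otimes w_i$ an interior point of $\mathcal D_\ell$ in $V_\ell$. Indeed, suppose a linear functional on $V_\ell$ is nonnegative on $\mathcal D_\ell$ and vanishes at this product. As a function of the first factor, it is linear, nonnegative near $w_1$ and zero at $w_1$, so it vanishes identically. Repeating the argument one factor at a time shows that it vanishes on all products from $B_{l_1}\times\dots\times B_{l_i}$. These span $V_\ell$, so the functional is zero.

Adding the other terms and taking convex combinations yields

$$Y_u\subset\operatorname{int}\mathcal D_\ell\qquad\text{for every terminal node }u\text{ of type }\ell.\tag{7}$$

### Step 5: Passing to polytopes

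A compact convex subset of an open convex set lies in the interior of a polytope contained in that open set. Working from the leaves to the roots, we use this to choose polytopes $\Delta_u\subset V_\ell$ with $Y_u\subset\operatorname{int}\Delta_u$.

- At a terminal node, take $\Delta_u\subset\mathcal D_\ell$, using (7).
- At any other node, consider the points that every map on every outgoing edge $u\to u'$ sends into $\operatorname{int}\Delta_{u'}$. They form a convex set containing $Y_u$. It is open because the families of maps are compact. Take $\Delta_u$ inside it.

At nodes without clocks, also require $\Delta_u\subset(0,\infty)$.

Let $X_\sigma$ consist of the images under $\Pi$ of the vertices of all $\Delta_u$ with mode $\sigma$. If $i(\sigma)=0$, these are positive numbers, and we replace them by $\{1\}$.

Vertices at nonterminal nodes satisfy the condition of Lemma 2. For $t\le A$ this holds by construction, and for $t>A$ it follows from (6).

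A vertex at a terminal node lies in $\mathcal D_\ell$, so it is a nonnegative combination of products of elements of $\bigcup_lB'_l$. After its factors are sorted, each such product lies in the set $Y$ of a root with the same mode. Sorting does not change its image under $\Pi$. The image of the vertex is therefore a nonnegative combination of images of root vertices, and the condition follows by linearity. ∎

## Appendix C: Proof of Theorem 1

### Part 1: Sufficiency

If $g(0)>0$, apply Proposition 1 and Lemma 2.

Suppose that $g$ has a zero of order $m\ge1$ at the origin. Then $g'>0$ on some interval $(0,\varepsilon]$. On $[\varepsilon,\infty)$ the ratio $|g'|/g$ is bounded, by positivity of $g$, by (5), and because $g'=O(t^ke^{-\theta t})$.

So for large $\mu$, the function $g_1=g+g'/\mu$ satisfies $g_1\ge g/2$. It is a density with survival function $\bar G-g/\mu\le\bar G$, and hence it is admissible. Its zero at the origin has order $m-1$. Laplace transforms show that $g$ is the convolution of $g_1$ with the exponential density of rate $\mu$.

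After $m$ such steps, $U$ is written as a sum of $m$ exponential stages and a final stage whose density is admissible and positive at zero. Take as the mode the number of recruiters in each stage, and treat only the final stage as a clock. Every exponential transition between modes increases the sum of the recruiters' stage numbers, so this is a clock system. Apply Proposition 1 and Lemma 2, and observe the resulting model when the level changes.

### Part 2: Necessity

Fix an exact decomposition with $\kappa$ states. By Lemma 1, outside null sets of histories, all conditional laws of the future lie in one space of dimension at most $\kappa$.

**Step 1: $\omega=\infty$.** The time $t$ of the first event has positive density on $(0,\omega)$. Given $t$, the next holding time has survival function

$$y\mapsto\bar G(y)\,\big(\Phi(t+y)/\Phi(t)\big)^{2n-1}.$$

If $\omega<\infty$ and $t$ is close to $\omega$, this vanishes exactly for $y\ge\omega-t$. Such functions are linearly independent for distinct $t$, a contradiction.

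**Step 2: $U$ is ME.** Let the first two events be departures from different groups, at times $t-a$ and $t$. This history has positive density whenever $0<a<t$ and $\bar G(a)>0$. The next holding time has survival function

$$y\mapsto\frac{\bar G(a+y)}{\bar G(a)}\;\bar G(y)\left(\frac{\Phi(t+y)}{\Phi(t)}\right)^{2n-2}.$$

Every shift of $\bar G$ vanishes wherever $\bar G$ does. So for fixed $t$, multiplication by the last two factors is injective on the span of these shifts.

By Fubini's theorem, for almost every $t$ the functions $T_a\bar G$, for almost every $a<t$, lie in a space of dimension at most $\kappa$. Finite-dimensional function spaces are closed under pointwise limits, so right-continuity extends this to all $a\in[0,t)$.

Letting $t\to\infty$, all shifts of $\bar G$ span a finite-dimensional space. On it, $T_t$ is a semigroup tending to the identity as $t\downarrow0$, and hence a matrix exponential. Thus $\bar G(t)=(T_t\bar G)(0)$ is an exponential polynomial. In particular, $g>0$ almost everywhere.

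**Step 3: $Z$ is exponential.** Condition on the first event occurring at time $t$. Let $0\le u\le y$. The density in $u$ of a completion at $t+u$, with no other event in $(t,t+y]$, is

$$\frac{g(u)}{\Phi(t)^{2n-1}}\cdot\frac{\Phi(t+y)^{2n}}{\Phi(t+u)}.$$

Therefore the functions $(u,y)\mapsto\Phi(t+y)^{2n}/\Phi(t+u)$ span a space of dimension at most $\kappa$. This holds first for almost all $t$, and then for all $t\ge0$ by continuity.

Setting $u=0$ shows that the shifts of $\Phi^{2n}$ span a finite-dimensional space. Fixing $y$ shows that the shifts of $1/\Phi$, restricted to $[0,y]$, span dimension at most $\kappa$. Since $y$ is arbitrary, the same holds on $[0,\infty)$. As in Step 2, both $\Phi^{2n}$ and $1/\Phi$ are exponential polynomials.

Order complex exponents lexicographically. In a product of exponential polynomials, the largest exponents add, and so do the smallest. The identity $\Phi^{2n}(1/\Phi)^{2n}=1$ therefore forces $1/\Phi$ to have a single exponent, with a constant coefficient. Hence $\Phi(t)=e^{-\lambda t}$ for some $\lambda>0$.

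**Step 4: Cones of posteriors.** The system is now a clock system. Let $P_x$ be the law of the future trace when the sorted residual times at level $i$ have density $x$, extended linearly to $x\in\operatorname{Sym}^iV$.

On the event that the next $i$ events are completions, at times $r_1<\dots<r_i$, the measure $P_x$ has density $x(r)$ times a fixed positive function. So $x\mapsto P_x$ is injective, and $P_x\ge0$ implies $x\ge0$. Put

$$K_i=\big\{x\in\operatorname{Sym}^iV:\ P_x\in\operatorname{cone}\{Q_e:e\text{ has level }i\}\big\}.$$

This cone is isomorphic to the intersection of a finitely generated cone with a subspace. It is therefore finitely generated and closed, and its elements are nonnegative functions.

By Lemma 1, $K_i$ contains the posterior of every history ending at level $i$, for almost all holding times. By continuity, this holds for all nonnegative holding times.

**Step 5: The hazard rate.** Two departures with no gap, followed after time $a$ by a completion, give a positive multiple of

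$$D(T_ag\cdot T_ag)=2g(a)\,T_ag.$$

Hence $T_ag\in K_1$ for almost every $a$, and so for every $a\ge0$.

Fix $\varepsilon>0$. The finitely many nonzero generators of $K_1$ are nonnegative and analytic, so they are all positive at some $s\in(0,\varepsilon)$. Thus there is $c>0$ with $v(s)\ge c\int_0^\infty v$ for all $v\in K_1$. Taking $v=T_ag$ gives

$$g(a+s)\ge c\,\bar G(a)\ge c\,\bar G(a+s)\qquad(a\ge0).$$

So $U$ is admissible. ∎

## Appendix D: Proof of Proposition 2

**Part 1.** If $Z$ has rate $\lambda$, the second holding time has survival function $\bar G(y)e^{-3\lambda y}$. Its transform has three poles of maximal real part, so it is not PH. In a labeled finite Markov chain, this holding time would be PH.

**Part 2.** Put $v_z(r)=e^{-r}\big(1+\operatorname{Re}(ze^{\mathrm ir})\big)$. This is affine in $z\in\mathbb C$, and $T_tv_z=e^{-t}v_{ze^{\mathrm it}}$. Also $g\propto v_{1/9}$.

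Let $H_2$ and $H_1$ be regular hexagons centered at $0$ with circumradii $1/3$ and $\sqrt3/6$. Their inradii are $\sqrt3/6$ and $1/4$. Take

$$X_0=\{1\},\quad X_1=\{v_z:z\text{ a vertex of }H_1\},\quad X_2=\{g\cdot v_z:z\text{ a vertex of }H_2\}.$$

We check the four transitions in Lemma 2.

- $0\to1$: the point $1/9$ lies in $H_1$.
- $1\to0$: $v_z(t)>0$ for $z\in H_1$.
- $1\to2$: every rotation of $H_1$ lies in $H_2$.
- $2\to1$: by (1), $DT_t(v_{1/9}\cdot v_z)$ is a positive multiple of $v_{z'}$, where
$$z'=e^{\mathrm it}\,\frac{\alpha z+\beta/9}{\alpha+\beta},\qquad\alpha=1+\frac{\cos t}9\le\frac{10}9,\qquad\beta=1+\operatorname{Re}(ze^{\mathrm it})\ge\frac23.$$
Here $\alpha/(\alpha+\beta)\le5/8$. So $|z'|\le\frac58\cdot\frac13+\frac38\cdot\frac19=\frac14$, and $z'\in H_1$.

This gives $1+6+6=13$ states.

**Part 3.** The nonnegative elements of $V$ are the nonnegative multiples of $v_z$ with $|z|\le1$. By Steps 4 and 5 of Appendix C, $K_1$ is the cone over a polygon that lies in the unit disc and contains the circle of radius $\rho$. Each side subtends an angle of at most $2\arccos\rho$, so there are at least $\pi/\arccos\rho$ sides.

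We finish with a face count that is standard for extended formulations. A cone with at most $\kappa$ generators has at most $2^\kappa$ faces, and so does its intersection with a subspace. Hence $2^{\kappa_2}\ge\pi/\arccos\rho$. ∎

## Appendix E: Proof of Theorem 2

**Lower bound.** Use the cones $K_i$ of Appendix C. Since $x\mapsto P_x$ is injective, at least $\dim\operatorname{span}K_i$ states have level $i$.

Let $i<n$. Histories with $i+1$ departures followed by a completion show that

$$D(T_{a_1}g\cdots T_{a_{i+1}}g)\in K_i\qquad\text{for all }a_1,\dots,a_{i+1}\ge0.$$

The ages may be taken in any order because the product is commutative. These elements span $D(\operatorname{Sym}^{i+1}V)$.

Choose a basis $b_1,\dots,b_d$ of $V$ with $b_1(0)=1$ and $b_j(0)=0$ for $j>1$. Then $\operatorname{Sym}^iV$ is the space of homogeneous polynomials of degree $i$ in the $b_j$. By (1), $D=\partial/\partial b_1$, which is surjective. So level $i$ needs at least $\binom{i+d-1}{d-1}$ states.

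The posteriors after $n$ consecutive departures span $g\cdot\operatorname{Sym}^{n-1}V$, which has dimension $\binom{n+d-2}{d-1}$. Summing over the levels gives the bound.

**Upper bound.** Suppose that $U$ has $d$ phases. After each event, record the number of recruiters in each phase. Level $n$ is entered only by a departure, so there we omit the new recruiter, whose phase is an independent draw from the initial distribution. The recorded state determines the law of the future, and the number of states equals the bound. ∎

## Appendix F: Proof of Theorem 3

**Construction.** Let $Z$ be exponential and let $U$ have $m$ phases. After each event, record the H-state and the recruiters' phases in order of age. In $S_{i,0}$ with $i\ge1$, omit the newest phase. This is an exact refinement with

$$1+\sum_{i=1}^nm^{i-1}+\sum_{i=0}^{n-1}(i+1)m^i=1+\sum_{i=0}^{n-1}(i+2)m^i\tag{8}$$

states.

**Lower bound.** An exact refinement is also an exact decomposition. By Theorem 1, $Z$ is exponential and $U$ is admissible.

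List the residual times in order of age, so that posteriors lie in $V^{\otimes i}$. Up to positive scalars, a departure acts by $x\mapsto T_tx\otimes g$, and a completion by the $j$th oldest recruiter acts by $x\mapsto D_jT_tx$.

Let $P_x$ now denote the law of the future ordered trace. The map $x\mapsto P_x$ is injective on $V^{\otimes i}$, because the labels of $i$ consecutive completions identify each recruiter's residual time. By Lemma 1 and continuity, the number of states with a given label is at least the dimension spanned by the posteriors ending in that label.

For $S_{i,0}$ with $i\ge1$, these posteriors include positive multiples of

$$T_{a_1}g\otimes\dots\otimes T_{a_{i-1}}g\otimes g,\qquad a_1>\dots>a_{i-1}>0.$$

For $S_{i,j}$ with $j\ge1$, they include positive multiples of

$$\bigotimes_{\nu\ne j}T_{a_\nu}g,\qquad a_1>\dots>a_{i+1}>0.$$

By analyticity, a linear functional that vanishes on one of these families vanishes for all choices of the ages, in any order. So the families span spaces of dimension $d^{i-1}$ and $d^i$. Adding one state for $S_{0,0}$ gives (8) with $m=d$, which is (3).

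**$U$ is PH.** Let

$$K=\big\{v\in V:\ P_v\in\operatorname{cone}\{Q_e:e\text{ has level }1\}\big\}.$$

As in Appendix C, $K$ is a finitely generated cone of nonnegative functions, and it contains $g$.

Take $v\in K$ of mass one and write $P_v=\sum_ec_eQ_e$ with $c_e\ge0$. Start the model from the distribution $(c_e)$. Consider a departure after time $t$, followed after time $s$ by the completion of the *younger* recruiter. This history has positive density for $s,t>0$, and its posterior is a positive multiple of $T_{t+s}v$. Lemma 1 and closedness give $T_uK\subset K$ for all $u\ge0$.

The rest is the invariant-polytope argument of [10]. Let $\mathbf v=(v_1,\dots,v_m)^{\top}$ list generators of $K$ of mass one. The derivative

$$v_j'=\lim_{u\downarrow0}(T_uv_j-v_j)/u$$

lies in $K+\mathbb Rv_j$, which is finitely generated and hence closed. So $\mathbf v'=\Lambda\mathbf v$ for a matrix $\Lambda$ with nonnegative off-diagonal entries. Integration gives $-\Lambda\mathbf 1=\mathbf v(0)\ge0$, so $\Lambda$ is a subgenerator.

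Finally, $g=\alpha\mathbf v$ for a probability vector $\alpha$. Thus $g(t)=\alpha e^{\Lambda t}(-\Lambda\mathbf 1)$ is a PH density. ∎
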